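# A short proof of the complexity bound for `SSDFO-basic`

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimiaei, Neumaier and Faramarzi gave a worst case complexity bound for `SSDFO-basic`, a derivative-free descent method with an approximate Wolfe line search. We prove it directly from Taylor's inequality. Assume a compact level set, a Lipschitz continuous gradient around it, difference steps of length $\Theta(\sqrt\omega)$, and a stopping threshold $\mathcal O(\sqrt\omega)$. Then the method finds a point with gradient norm $\mathcal O(\sqrt\omega)$, or reaches its preset target value, within $\mathcal O(\omega^{-1})$ iterations and $\mathcal O((2\overline K+n)\omega^{-1})$ function evaluations. Here $\overline K$ bounds the logarithmic range of the step sizes; a misprint in its original definition is corrected. As in the original analysis, the line search compares exact function values and its rounding safeguard is inactive.

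**Keywords.** Derivative-free optimization; Wolfe line search; finite differences; complexity

**2000 AMS Subject Classification:** primary 90C56.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ can be evaluated but its gradient $g$ cannot. Norms are Euclidean, $x_0$ is the starting point, and $f_0:=f(x_0)$. We assume:

**(A1)** The level set $L(x_0):=\{x\mid f(x)\le f_0\}$ is compact.

**(A2)** On a convex neighbourhood $\Omega$ of $L(x_0)$, the gradient exists and has Lipschitz constant $L>0$.

Hence $f$ attains its minimum $\widehat f$, and Taylor's inequality holds:

$$|f(y+v)-f(y)-g(y)^Tv|\le \tfrac L2\|v\|^2\quad\text{for } y,\ y+v\in\Omega. \tag{2}$$

Kimiaei, Neumaier & Faramarzi [7, Theorem 3.3] bound the work needed by their algorithm `SSDFO-basic` to find an approximate stationary point of (1). We give a short, self-contained proof of this bound.

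### 1.1 Related work

The proof in [7] follows Xie et al. [11]. It transfers the angle condition and both Wolfe conditions from the estimated gradient to the exact one, using [11, Lemma 3.11] and three lower bounds on gradient norms. For termination of the line search it invokes a theorem of Al-Baali & Fletcher [1], which is stated for exact derivatives.

Several ingredients of our proof are known.

- The bracket invariant is classical; see [1], Moré & Thuente [8], and Nocedal & Wright [9, Section 3.5]. Our lower bound on the bracket length is a quantitative version of the classical termination argument, with errors allowed.
- That the curvature condition excludes short steps is standard [9, Theorem 3.2]. A version with errors is in [11, Lemma 3.3].
- The finite difference estimate is that of Berahas et al. [2].
- Function evaluations are charged to the decrease of $f$ by Brilli et al. [4] and Peng et al. [10, Lemma B.5], for other line searches.

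Fridovich-Keil & Recht [5] and Jin et al. [6] count the trials of Wolfe line searches for strongly convex functions. Berahas et al. [3] treat an Armijo method with noise.

### 1.2 Overview of the new proof

We work with the slopes that the algorithm computes and never pass to the exact Wolfe conditions. There is a length $\delta=\Theta(\sqrt\omega)$ such that, while the estimated gradient is large,

> every bracket and every Wolfe step is longer than $\delta$.

The statement about brackets makes each line search end. The statement about steps limits the number of line searches, because sufficient decrease bounds the total length of the path. The same path length pays for the trials not covered by $\overline K$.

Section 2 describes the algorithm, and Section 3 contains the proof. Section 3.3 explains the conventions under which the statement of [7] is read: the definition of $\overline K$, the two stopping thresholds, and the rounding safeguard.

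## 2 The basic version of `SSDFO`

The parameters are $0<\rho<\sigma<1$ (written $\widetilde\rho,\widetilde\sigma$ in [7]), an angle threshold $\Delta_{\rm a}\in(0,1)$, a stopping threshold $\varepsilon_g>0$, and a target value $\overline f<f_0$.

### 2.1 Finite differences

The slope $g(y)^Tp$ is estimated by $g_p(y):=(f(y+hp)-f(y))/h$. The estimated gradient $\widetilde g(y)$ consists of these quotients for the $n$ coordinate directions. As in [7], we assume $|h|\|p\|=\Theta(\sqrt\omega)$, that is,

$$c_1\sqrt\omega\le |h|\,\|p\|\le c_2\sqrt\omega \tag{3}$$

with constants $c_1,c_2>0$. The values entering a difference quotient may carry errors of size at most $\omega$. All other function values are exact. Put

$$\eta:=\sqrt n\,(Lc_2+2/c_1)\sqrt\omega,\qquad \delta:=\eta/L\ \ge\ c_2\sqrt\omega .$$

By (A1), for all small $\omega$ the set $\Omega$ contains the closed ball of radius $\delta$ around each point of $L(x_0)$. We consider only such $\omega$. Nothing is lost, since for $\omega$ bounded away from zero we already have $\|g(x_0)\|=\mathcal O(\sqrt\omega)$.

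By (2) and (3), a quotient at $y\in L(x_0)$ has error at most $\frac L2|h|\|p\|^2+2\omega/|h|\le\eta\|p\|/\sqrt n$. Therefore

$$|g_p(y)-g(y)^Tp|\le\eta\|p\|,\qquad \|\widetilde g(y)-g(y)\|\le\eta\qquad\text{for } y\in L(x_0). \tag{4}$$

Nothing else about the estimates is used. In particular, the initial slope of a line search may also be taken as $\widetilde g(x)^Tp$.

### 2.2 `WLS-inexact`

Given $x$ with $f(x)>\overline f$ and $p$ with $g_p(x)<0$, write

$$\phi(t):=f(x+tp),\qquad d(t):=g_p(x+tp),\qquad s:=-d(0),\qquad \mu:=\frac{\phi(0)-\overline f}{\rho s}.$$

We call a step size $t$ *worse than* $a$ if

$$\phi(t)>\phi(0)-\rho st\quad\text{or}\quad \phi(t)\ge\phi(a).$$

The line search keeps a bracket with ends $a$ and $b$, in either order. It starts with $a=0$, $b=\infty$ and some $\alpha\in(0,\mu]$, and repeats the following *trial*.

**Step 1.** If $\phi(\alpha)\le\overline f$, return $\alpha$.

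**Step 2.** If $\alpha$ is worse than $a$, set $b:=\alpha$ and go to Step 4.

**Step 3.** If $|d(\alpha)|\le\sigma s$, return $\alpha$. Otherwise replace $(a,b)$ by $(\alpha,b)$ if $(b-a)d(\alpha)<0$, and by $(\alpha,a)$ if not.

**Step 4.** Choose the next $\alpha$ such that

$$\min(a/\tau,\mu)\le\alpha\le\mu\quad\text{if } b=\infty,\qquad\quad \max(|\alpha-a|,|\alpha-b|)\le\tau|b-a|\quad\text{if } b<\infty .$$

Here $\tau\in[\frac12,1)$ is fixed. The extrapolation and interpolation rules [7, (12), (14)] are special cases of Step 4, with $\tau=\max(1-\tau_1,1-\tau_5,1/\tau_3)$ in the notation used there. A trial costs at most two function evaluations.

### 2.3 `SSDFO-basic`

For $\ell=0,1,2,\dots$, the algorithm computes $\widetilde g(x_\ell)$ and stops if $\|\widetilde g(x_\ell)\|\le\varepsilon_g$. Otherwise it takes any direction $p_\ell\ne0$ with

$$g_{p_\ell}(x_\ell)\le-\Delta_{\rm a}\|\widetilde g(x_\ell)\|\,\|p_\ell\|, \tag{5}$$

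obtains $\alpha_\ell$ from `WLS-inexact`, and sets $x_{\ell+1}:=x_\ell+\alpha_\ell p_\ell$. As in [7], the cost of choosing $p_\ell$ is not counted.

## 3 Complexity

As in [7], fix $\rho_1\in(0,\rho)$ and, for a lower threshold $\alpha_{\min}>0$ on the step sizes, define

$$\overline\mu:=\frac{\overline f-f(x)}{\rho_1\,g(x)^Tp},\qquad K:=\Big\lceil\frac{\log(\alpha_{\min}/\overline\mu)}{\log\tau}\Big\rceil . \tag{6}$$

We also put $\kappa:=\min(\rho-\rho_1,\ \sigma-\rho,\ 1-\sigma)$.

### 3.1 Complexity of `WLS-inexact`

**3.1 Proposition.** *Assume (A1), (A2) and (3), with $\omega$ small as in Section 2.1. Let $\overline f<f(x)\le f_0$, $p\neq0$, and $\kappa s>3\eta\|p\|$.*

*(i) Every finite bracket satisfies $|b-a|\,\|p\|>\delta$.*

*(ii) The line search ends, and the returned step size satisfies $\phi(\alpha)\le\phi(0)-\rho s\alpha$. Moreover, $\alpha\|p\|>\delta$ unless $\phi(\alpha)\le\overline f$.*

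*(iii) If the first and the returned step size are at least $\alpha_{\min}$, then $K\ge0$ and the number of trials is at most*

$$2K+2+\frac{\alpha\|p\|}{\delta|\log\tau|}.$$

*Proof.* Dividing $p$ by $\|p\|$ and multiplying all step sizes by $\|p\|$ changes neither the trial points nor $K$. So let $\|p\|=1$.

Since $\overline f=\phi(0)-\rho s\mu$, a trial with $\alpha=\mu$ never reaches Step 3. Hence $a<\mu$ throughout, and each trial step lies in $(0,\mu]$ and strictly between $a$ and $b$.

(i) The bracket always satisfies

$$\phi(a)\le\phi(0)-\rho sa,\qquad |d(a)|>\sigma s,\qquad (b-a)d(a)<0,\qquad b=\infty\ \text{ or }\ b\text{ is worse than }a. \tag{7}$$

This holds initially. Step 2 preserves it, since $\alpha$ and $b$ lie on the same side of $a$. In Step 3, the new end $\alpha$ has the first two properties by the tests just made. The other end is chosen to give the third property, because $b-\alpha$ has the sign of $b-a$ and $a-\alpha$ has the opposite sign. Finally, $\phi(\alpha)<\phi(a)$, so the old $a$, and the old $b$ if finite, are worse than $\alpha$.

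Now suppose that $|b-a|\le\delta$. Since $x+ap\in L(x_0)$, we obtain from (2), (4), (7) and $L\delta=\eta$ that

$$\phi(b)-\phi(a)\le(b-a)d(a)+2\eta|b-a|<-(\sigma s-2\eta)|b-a|<-\rho s|b-a| .$$

Thus $\phi(b)<\phi(a)$ and $\phi(b)<\phi(0)-\rho s(a+|b-a|)\le\phi(0)-\rho sb$. So $b$ is not worse than $a$, contradicting (7).

(ii) While $b=\infty$, the trial steps grow by a factor of at least $1/\tau$ until they reach $\mu$. A trial at $\mu$ ends the search or makes $b$ finite. The first finite bracket has length at most $\mu$, and each later one is at most $\tau$ times as long as its predecessor. By (i), the search ends.

The decrease condition holds on return from Step 3 because $\alpha$ is not worse than $a$. It holds on return from Step 1 because $\alpha\le\mu$. If Step 3 returned some $\alpha\le\delta$, then (4) and (A2) would give

$$(1-\sigma)s\le d(\alpha)-d(0)\le 2\eta+L\alpha\le3\eta,$$

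contradicting $\kappa s>3\eta$.

(iii) By (4) and $\kappa s>3\eta$, we have $0<-\rho_1g(x)^Tp\le\rho_1s+\eta\le\rho s$. Hence

$$\alpha_{\min}\le\mu\le\overline\mu\le\tau^{-K}\alpha_{\min}.$$

So $K\ge0$, and by the growth noted in (ii), at most $K+1$ trials start with $b=\infty$. If $i\ge1$ further trials follow, applying (i) to the last bracket gives

$$\delta<\tau^{i-1}\mu\le\tau^{i-1-K}\alpha .$$

Thus $(i-1-K)|\log\tau|<\log(\alpha/\delta)<\alpha/\delta$. Adding the two counts proves (iii). $\square$

### 3.2 Complexity of `SSDFO-basic`

Let $K_\ell$ be the number $K$ from (6) for $x=x_\ell$ and $p=p_\ell$.

**3.2 Theorem.** *Assume (A1), (A2) and (3), with $\omega$ small as in Section 2.1, and put*

$$\varepsilon:=\max\Big(\varepsilon_g,\frac{3\eta}{\kappa\Delta_{\rm a}}\Big),\qquad M:=\frac{f_0-\widehat f}{\rho\Delta_{\rm a}\varepsilon\delta}\le\frac{\kappa L(f_0-\widehat f)}{3\rho\eta^2}.$$

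*After $N\le M+1$ iterations, `SSDFO-basic`, as described in Section 2, reaches a point $x_N$ with*

$$\|g(x_N)\|\le\varepsilon+\eta\quad\text{or}\quad f(x_N)\le\overline f .$$

*Let $\alpha_{\min}>0$ be a lower bound for the first and the returned step sizes in these iterations, and let $\overline K\ge0$ satisfy $K_\ell\le\overline K$ for $\ell<N$. Then the number of function evaluations is at most*

$$(N+1)(n+1)+4N(\overline K+1)+\frac{2M}{|\log\tau|}. \tag{8}$$

*In particular, if $\varepsilon_g=\mathcal O(\sqrt\omega)$, then $\mathcal O(\omega^{-1})$ iterations and $\mathcal O((2\overline K+n)\omega^{-1})$ function evaluations suffice to find $x$ with $\|g(x)\|=\mathcal O(\sqrt\omega)$ or $f(x)\le\overline f$.*

*Proof.* Let $N\le\infty$ be the first index with $\|\widetilde g(x_N)\|\le\varepsilon$ or $f(x_N)\le\overline f$. For $\ell<N$ the algorithm does not stop, and (5) gives

$$-g_{p_\ell}(x_\ell)>\Delta_{\rm a}\varepsilon\|p_\ell\|\ge3\eta\|p_\ell\|/\kappa .$$

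By induction, $x_\ell\in L(x_0)$ and Proposition 3.1 applies. With $m_\ell:=\|x_{\ell+1}-x_\ell\|/\delta$, part (ii) gives $f(x_\ell)-f(x_{\ell+1})\ge\rho\Delta_{\rm a}\varepsilon\delta\,m_\ell$. Summation yields

$$\sum_{\ell<N}m_\ell\le M. \tag{9}$$

Part (ii) also gives $m_\ell>1$ whenever $\ell+1<N$. Hence $N\le M+1$, and the claim about $x_N$ follows from (4).

By part (iii) and (9), there are at most $2N(\overline K+1)+M/|\log\tau|$ trials, each costing at most two evaluations. The value $f_0$, the $N+1$ estimated gradients and the $N$ initial slopes cost at most $(N+1)(n+1)$ more. This proves (8). The last assertion follows from $\eta=\Theta(\sqrt\omega)$. $\square$

A suitable $\alpha_{\min}$ always exists, since $N$ is finite. As in [7], the constant in $\|g(x)\|=\mathcal O(\sqrt\omega)$ contains the factor $\sqrt n$ from the gradient estimate. The constants in the two counts can be chosen independent of $n$.

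If the first trial steps are not too short, $\overline K$ can be eliminated.

**3.3 Corollary.** *Under the assumptions of Theorem 3.2, let the first trial of each line search satisfy $\alpha\|p\|\ge c\sqrt\omega$ for a fixed $c>0$. Then $x_N$ is reached with $\mathcal O((n+\log\omega^{-1})\omega^{-1})$ function evaluations.*

*Proof.* Normalize $\|p\|=1$. For $\ell<N$ we have $\mu\le(f_0-\overline f)/(\rho\Delta_{\rm a}\varepsilon)=\mathcal O(\omega^{-1/2})$. The trial steps grow geometrically within $[c\sqrt\omega,\mu]$, and then the bracket lengths shrink geometrically within $(\delta,\mu]$. So each of the $\mathcal O(\omega^{-1})$ line searches makes $\mathcal O(\log\omega^{-1})$ trials. $\square$

### 3.3 Comparison with the original statement

Theorem 3.2 gives the bounds of [7, Theorem 3.3] with explicit constants. Four points in the original need a correction or an explicit convention.

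**The number $\overline K$.** The original asserts and uses $K_\ell\le\overline K$. Its formula for $\overline K$, however, inserts into (6) the *minimum* of the $\overline\mu_\ell$ and an arbitrary constant $\mu_{\min}>0$. Since $K$ increases with $\overline\mu$, this reverses the inequality, and a small $\mu_{\min}$ even makes $2\overline K+n$ negative. The minimum must be a maximum. Theorem 3.2 allows any upper bound $\overline K$. Using another fixed $\tau\in(0,1)$ in (6) changes only the hidden constants.

**The threshold $\varepsilon_g$.** The condition $\varepsilon_g=\mathcal O(\sqrt\omega)$ is implicit in [7]. Without it, the algorithm may stop at $x_0$ however small $\omega$ is.

**The target $\overline f$.** In [7], the value $\overline f=f_0-10^8(1+|f_0|)$ stands in for a lower bound on $f$. If it is a lower bound, then $f(x_N)\le\overline f$ implies $g(x_N)=0$, and the second alternative in Theorem 3.2 can be dropped. In any case, once $f(x_\ell)\le\overline f$, we have $\mu\le0$, so that neither the next line search nor $K_\ell$ is defined. The original statement thus presupposes that the run does not continue from such a point.

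**The rounding safeguard.** The line search in [7] has an additional exit in Step 2, taken when $|(\alpha-a)d(\alpha)|<tol$. The analysis in [7] treats only the exits in Steps 1 and 3, and so does ours. For a fixed $tol\in(0,1)$ this restriction is necessary. Take $f(x)=x^2/2$, $|x_0|=\sqrt{tol}/2$, $p=-\operatorname{sign}x$, and the first trial step $\alpha=2|x|$. For small $\omega$ the additional exit is taken at once. Whichever end of the bracket is returned, $|g(x_\ell)|=\sqrt{tol}/2$ for all $\ell$.

## 4 Conclusion

Under (A1), (A2) and (3), and with the conventions of Section 3.3, the complexity bound for `SSDFO-basic` follows from a lower bound on the lengths of brackets and steps, together with one telescoping sum. The argument needs no angle condition or Wolfe conditions for the exact gradient, and no external termination theorem. It applies to all directions satisfying (5) and all step size rules allowed by Step 4. Like the original theorem, it does not cover the heuristic steps of the practical solver `SSDFO`.
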